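# The Cost of Exact Standard Errors for Local Polynomial Backfitting Estimators

Claude

*Autonomous unpublished manuscript*

Standard errors for backfitting estimators are often based on marginal information, because the exact ones appear to require $n$ further fits. We show that, under a standard complexity hypothesis, this expense is unavoidable even for typical samples. Take two or more independent uniform predictors, a continuous polynomial kernel such as Epanechnikov's, and a bandwidth of order $n^{-\gamma}$ with $0<\gamma<1/2$. The fit can be computed to any polynomially small error in nearly linear time. Suppose that the standard errors, or the degrees of freedom, could be computed to every such accuracy in time $O(n^\theta)$, for one $\theta<2$, with probability tending to one. We prove that traces of products of arbitrary sparse matrices could then be computed in subquadratic time, contradicting the $k$-cycle hypothesis. Statistically adequate accuracy is much cheaper: for regular designs without concurvity and $\gamma=1/5$, we obtain all the standard errors with relative error $o(n^{-1/2})$ in nearly linear time.

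AMS subject classifications: primary 62G08; secondary 68Q17, 65F05.

Key words and phrases: additive models; average-case complexity; degrees of freedom; kernel smoothing; standard errors.

## 1. INTRODUCTION

An additive model describes a regression function by one curve for each predictor, as in

$$E(\texttt{yield}\mid\texttt{rainfall},\texttt{temperature})=\alpha+m_1(\texttt{rainfall})+m_2(\texttt{temperature}).$$

Backfitting (Buja, Hastie, and Tibshirani, 1989) estimates the curves by applying one-dimensional smoothers in turn, typically in time nearly proportional to the sample size $n$. Error bars are more expensive. The usual route to exact standard errors repeats the fit for each of the $n$ unit vectors (Hastie and Tibshirani, 1990, Chap. 5). Software has therefore relied on approximations that treat each smoother separately (Chambers and Hastie, 1991).

Building on Opsomer and Ruppert (1997), Wand (1999) showed that local polynomial backfitting estimators are asymptotically normal and independent, which supports these approximations to first order. His Remark 2 notes that exact covariances are preferable to asymptotic ones, and that full information is costly. This leaves two questions. Is the cost intrinsic? And how much of the full information can be had for the price of one fit? Fast methods are known for a single predictor (Fan and Marron, 1994; Turlach and Wand, 1996), for low-rank smoothers (Marx and Eilers, 1998), and for a few linear coefficients (Dominici, McDermott, and Hastie, 2004). We know of no earlier lower bound.

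In this paper we address both questions. Our main result concerns independent uniform predictors, polynomial kernels and ordinary bandwidths, a setting with no difficulty of convergence or concurvity. We give an unconditional reduction from a worst-case problem, the trace of a product of sparse matrices, to the high-accuracy computation of backfitting variances *on a random sample*. Under the $k$-cycle hypothesis it follows that the method of $n$ repeated fits has the optimal exponent. Our second result allows dependent predictors. It shows that, for regular designs and bandwidths of order $n^{-1/5}$, nearly linear time suffices to push the numerical error below $n^{-1/2}$.

There are worst-case lower bounds for related matrix problems, such as spectral sums (Musco *et al.*, 2018) and effective resistances (Dwaraknath, Karmarkar, and Sidford, 2023). There the reduction chooses the matrix, whereas ours is dictated by the sample. Average-case bounds for problems solvable in polynomial time were obtained by Ball *et al.* (2017) and Boix-Adserà, Brennan, and Bresler (2019). Like them we use interpolation, an idea found in Lipton (1991). We also use random walks to find disjoint paths, following Broder, Frieze, and Upfal (1994).

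Section 2 defines the estimators and the computational problems. Section 3 states the results, and the Appendix contains the assumptions and proofs.

## 2. BACKFITTING ESTIMATORS AND THEIR VARIANCES

Consider the model

$$Y_i=\alpha+\sum_{j=1}^d m_j(X_{ji})+\varepsilon_i,\qquad 1\le i\le n,$$

where, given the predictors, the errors are centred and uncorrelated with unit variance. Let $K$ be a kernel, $h$ a bandwidth and $U(u)=(1,u,\dots,u^p)^{\mathsf T}$. For the $j$th predictor put $u_{il}=(X_{jl}-X_{ji})/h$. The local polynomial smoother of degree $p$ is

$$(S_j)_{il}=\frac{K(u_{il})}{nh}\,e_1^{\mathsf T}N_{ji}^{-1}U(u_{il}),\qquad N_{ji}=\frac1{nh}\sum_{l}K(u_{il})U(u_{il})U(u_{il})^{\mathsf T},\tag{1}$$

where $e_1=(1,0,\dots,0)^{\mathsf T}$. Its centred version is $S_j^*=(I-n^{-1}\mathbf 1\mathbf 1^{\mathsf T})S_j$.

Let $\mathcal S$ be the block matrix whose $(j,j')$ block is $S_j^*$ for $j\ne j'$ and zero for $j=j'$. As in Wand (1999), the backfitting estimators are $\hat m_j=W_jY$, where

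$$\begin{bmatrix}W_1\\ \vdots\\ W_d\end{bmatrix}=(I+\mathcal S)^{-1}\mathcal B,\qquad \mathcal B=\begin{bmatrix}S_1^*\\ \vdots\\ S_d^*\end{bmatrix}.\tag{2}$$

The exact conditional variance of $\hat m_j(X_{ji})$ and its marginal approximation are

$$v_{ji}=(W_jW_j^{\mathsf T})_{ii},\qquad v^0_{ji}=(S_jS_j^{\mathsf T})_{ii}.$$

We also consider the total variance of the first curve and the degrees of freedom,

$$V=\operatorname{tr}(W_1W_1^{\mathsf T}),\qquad \mathrm{df}=\sum_j\operatorname{tr}W_j.$$

Algorithms may be randomized. They run on a random access machine with words of logarithmic length, and read logarithmically many digits of each real input. The symbol $\tilde O$ hides logarithmic factors. We need two exponents.

* For $\Phi=V$ or $\mathrm{df}$, let $\theta(\Phi)$ be the infimum of the $\theta$ with the following property. For every $a>0$, some algorithm running in time $O(n^\theta)$ returns $\Phi$ to within $n^{-a}$, with probability tending to one, when the design is a uniform sample from $[0,1]^d$.
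* Let $\theta_{\rm tr}$ be the infimum of the $\theta$ with the following property. For all $k$ and $a$, some algorithm running in time $O(m^\theta)$ returns $\operatorname{tr}(A_1\cdots A_k)$ to within $m^{-a}$, with probability at least $2/3$, for *every* choice of $m\times m$ matrices that each have at most $m$ nonzero entries, all in $[-1,1]$.

Clearly $\theta_{\rm tr}\le2$. The *$k$-cycle hypothesis* asserts that for every $\theta<2$ there is a $k$ such that no algorithm detects cycles of length $k$ in directed graphs with $m$ edges in time $O(m^\theta)$. See Ancona *et al.* (2019) and Lincoln, Vassilevska Williams, and Williams (2018).

## 3. COST OF STANDARD ERRORS

**THEOREM 1.** *Suppose that the $d\ge2$ predictors are independent and uniform on $[0,1]$, the kernel is polynomial on its support, and $h\asymp n^{-\gamma}$ with $0<\gamma<1/2$, as specified in (A.1)–(A.4) of the Appendix.*

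*(a) For every $a>0$, with probability tending to one, the fits $W_jY$ (for $\max|Y_i|\le n$) can be computed to within $n^{-a}$ in time $\tilde O(n)$, and all the $v_{ji}$ in time $\tilde O(n^2)$.*

*(b) For $\Phi=V$ and for $\Phi=\mathrm{df}$,*

$$\theta(\Phi)\le\theta_{\rm tr}\le\max\{\theta(\Phi),3/2\}.$$

**COROLLARY.** *Assume (A.1)–(A.4) and the $k$-cycle hypothesis. For every $\theta<2$ there is an $a>0$ such that no algorithm running in time $O(n^\theta)$ returns the $n$ standard errors $v_{1i}^{1/2}$ to within $n^{-a}$ with probability tending to one. The same holds for $V$ and for $\mathrm{df}$.*

**THEOREM 2.** *Assume (A.1)–(A.3), and let $s\ge1$ be the order to which $K$ vanishes at $\pm1$. Let the design be regular at resolution $r$ and free of concurvity, in the sense of (A.5). Then, uniformly in $i$ and $j$, $v_{ji}=v_{ji}^0\{1+O(h)\}$, and one can compute in total time $\tilde O(n+r^{2.81})$ numbers $\tilde v_{ji}$ with*

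$$\tilde v_{ji}=v_{ji}\bigl[1+O\{h(rh)^{-s-1}\}\bigr].$$

*In particular, $\gamma=1/5$ and $r=\lceil n^{1/2.81}\rceil$ give relative error $O(n^{-0.51})$ in time $\tilde O(n)$.*

*Remark 1.* Theorem 1 uses no complexity hypothesis. It shows that $\theta(V)=\theta(\mathrm{df})=\theta_{\rm tr}$ as soon as one of the three exceeds $3/2$. With a single predictor, cumulative sums give all the variances in time $\tilde O(n)$. The difficulty thus begins with the second predictor.

*Remark 2.* The lower bound concerns high accuracy: it asks for $O(\log n)$ digits, with a large constant. It says nothing against computing a few digits. Random projections give relative error $\eta$ with $O(\eta^{-2}\log n)$ fits, as in Spielman and Srivastava (2011). Theorem 2 goes below $n^{-1/2}$, the order of the sampling error in an estimate of the error variance, at essentially the cost of one fit.

*Remark 3.* The proof exploits pairs of observations that lie almost exactly one bandwidth apart. Such pairs form a sparse random network, in which any product of sparse matrices can be laid out. Analytic continuation in the design points attaches weights to the network, and measure-preserving reflections isolate its contribution to $V$. The rest of the sample contributes smaller traces of the same kind, which are removed recursively.

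## APPENDIX

*Assumptions.*

(A.1) The integers $d\ge2$ and $p\ge0$ are fixed, and the design lies in $[0,1]^d$.

(A.2) $K=P$ on $[-1,1]$ and $K=0$ elsewhere. Here $P$ is an even polynomial with rational coefficients, positive on $(-1,1)$, with a zero of order $s\ge1$ at $1$.

(A.3) $h=1/\lceil n^\gamma\rceil$ for a rational $\gamma\in(0,1/2)$.

(A.4) The design points are independent and uniform on $[0,1]^d$.

(A.5) The integers $r\le n$ satisfy $rh\to\infty$, and there is a constant $C$ such that:

* each interval of length $1/r$, on any axis, contains at most $Cn/r$ design points;
* each rectangle with sides $1/r$ and $h$, on any two axes, contains at most $Cnh/r$ design points;
* $\|N_{ji}^{-1}\|\le C$ for all $i,j$, and $\|(I+\mathcal S)^{-1}\|\le C$.

Assumption (A.2) covers the Epanechnikov, biweight and triweight kernels. The last bound in (A.5) expresses the absence of concurvity. By Bernstein's inequality, the other bounds hold with probability tending to one for samples from any density bounded above and below, provided $nh/(r\log n)\to\infty$.

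Matrix norms are spectral norms, and constants may depend on all fixed parameters. Put $c=(1-2\gamma)/4$. An error is *negligible* if, for any prescribed $B$, it can be made $O(n^{-B})$ by keeping a bounded number of terms or $O(\log n)$ digits. All quantities below are polynomially bounded and rounding errors are negligible, so we suppress them.

### Proof of Theorem 1

**Step 1: Typical samples and the upper bounds.** Let $N=\int KUU^{\mathsf T}$.

**LEMMA 1.** *With probability tending to one the following hold. Every interval of length $2h$, on any axis, contains $O(nh)$ points. All $\|N_{ji}^{-1}\|$ are $O(1)$, and $N_{ji}=N+O(n^{-c})$ when $X_{ji}\in[h,1-h]$. For $j\ne j'$, $\|S_j^*S_{j'}^*\|=O(n^{-c})$.*

*Proof.* Let $N(x)$ be the integral of $KUU^{\mathsf T}$ over $\{u:x+hu\in[0,1]\}$. These matrices are uniformly positive definite. Bernstein's inequality gives the interval counts, shows that squares of side $2h$ contain $O(nh^2)$ points, and gives $N_{ji}=N(X_{ji})+O(n^{-c})$.

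With $u=(y-x)/h$, put $w(x,y)=h^{-1}K(u)e_1^{\mathsf T}N(x)^{-1}U(u)$, so that $\int_0^1w(x,y)\,dy=1$. Uniformly in $i$ and $l$,

$$\begin{aligned}n(S_jS_{j'})_{il}&=\frac1n\sum_t w(X_{ji},X_{jt})\,w(X_{j't},X_{j'l})+O(n^{-c})\\&=\int_0^1w(x,X_{j'l})\,dx+O(n^{-c}).\end{aligned}$$

The second line uses Bernstein's inequality, independence of the predictors and $nh^2\asymp n^{4c}$. The integral does not depend on $i$, so centring removes it. Since $S_j\mathbf 1=\mathbf 1$, we have $S_j^*S_{j'}^*=S_j^*S_{j'}$. This matrix therefore has entries $O(n^{-1-c})$. ∎

On this event the absolute row and column sums of $S_j$ are bounded, and (2) gives

$$W_j=\sum_{t\ge1}(-1)^{t-1}\sum_{\substack{j_1=j\\ j_1\ne j_2,\ \dots,\ j_{t-1}\ne j_t}}S_{j_1}^*\cdots S_{j_t}^*.\tag{3}$$

The $t$th term has norm at most $C^tn^{-c\lfloor t/2\rfloor}$. Thus the series can be truncated with negligible error.

After sorting, each smoothing window is a union of $O(\log n)$ dyadic blocks of observations. On the window, (1) is a polynomial in $X_{jl}$. Hence the $N_{ji}$ can be found in time $\tilde O(n)$, and $S_j$ is an explicit product of two matrices with $\tilde O(n)$ nonzero entries. Applying (3) to $Y$, or to all unit vectors, proves (a). It also expresses $V$ and $\mathrm{df}$ through boundedly many traces of products of sparse matrices, which proves $\theta(\Phi)\le\theta_{\rm tr}$.

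It remains to show that $\theta_{\rm tr}\le\theta_*:=\max\{\theta(\Phi),3/2\}$.

**Step 2: Continuation in the design points.** The *pattern* $\Gamma(X)$ of a design $X$ consists of the indicators $\Gamma^j_{il}=1\{|X_{jl}-X_{ji}|\le h\}$. For a complex $d\times n$ array $z$, define $\Phi(z,\Gamma)$ by taking $u_{il}=(z_{jl}-z_{ji})/h$ in (1) and replacing $K(u_{il})$ by $\Gamma^j_{il}P(u_{il})$. Then $\Phi(X,\Gamma(X))$ is the true value at $X$. In general $z$ need not have pattern $\Gamma$.

Divide each axis into *cells* of width $\delta=h/H\ge1/n$, where $H$ is an integer. The *offset* $o_{ji}\in[0,1)$ is the fractional part of $X_{ji}/\delta$. The *type* of $X$ records the cell of each coordinate and, for each axis $j$, the ordering of the numbers

$$0,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ 1,\qquad o_{ji},\ 1-o_{ji}\quad(1\le i\le n).\tag{4}$$

The type determines the pattern.

**LEMMA 2.** *Let $X$ be a uniform sample. Let the real array $z$ be determined by the type of $X$ and by independent randomness, with $\max|z_{ji}-X_{ji}|\le2hn^{-c}$. For any $\theta>\theta_*$, one can compute $\Phi(z,\Gamma(X))$ from $X$ and $z$ in time $O(n^\theta)$, with negligible error and with probability tending to one.*

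*Proof.* Put $X(t)=X+t(z-X)$ and $\phi(t)=\Phi(X(t),\Gamma(X))$. On the event of Lemma 1, a complex displacement of size $\eta h$, with $\eta$ small and the pattern fixed, changes $N_{ji}$ and $S_j$ by $O(\eta)$ in norm. So (3) still converges, and $\phi$ is holomorphic and $O(n)$ on a disc of radius of order $n^c$.

Interpolate $\phi$ at $t=n^{-5},2n^{-5},\dots,Dn^{-5}$. By Hermite's remainder formula the error at $t=1$ is $O(n^{1-cD})$. Errors in the interpolated values are magnified by $O(n^{5D})$. It therefore suffices to evaluate $\phi$ with negligible error at each of these boundedly many nodes.

Fix a node and the independent randomness. Outside an event of probability $O(1/n)$, the numbers (4) are $n^{-3}$ apart on every axis. Then $X(t)$ has the same type as $X$, so $\phi(t)$ is the true value of $\Phi$ at the design $X(t)$.

On this set the map $X\mapsto X(t)$ preserves types and is affine on each type. It is thus injective, with Jacobian $(1-t)^{dn}=1-o(1)$. Consequently an algorithm that fails with probability $o(1)$ on a uniform sample also fails with probability $o(1)$ on $X(t)$. ∎

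**Step 3: A normal form for the trace problem.** Call a matrix *elementary* if its norm is at most one and it has at most one nonzero entry in every row, or at most one in every column.

A matrix $(a_{il})$ whose absolute row and column sums are at most $b$ equals $bFG$, where $F$ and $G$ are elementary. The inner index runs over the nonzero entries, and

$$F_{i,(il)}=\operatorname{sign}(a_{il})(|a_{il}|/b)^{1/2},\qquad G_{(il),l}=(|a_{il}|/b)^{1/2}.\tag{5}$$

Call $a$ *attainable* if, for every $k$ and every $\theta>\theta_*$, the trace of a product of $k$ elementary matrices with dimensions at most $m$ can be found to within $m^{-a}$ in time $O(m^\theta)$, with probability at least $2/3$. The value $a=-1$ is attainable, by returning zero. We shall prove that

$$\text{if } a\ge-1\text{ is attainable, then so is }a+c/4.\tag{6}$$

Then every $a$ is attainable, and (5) gives $\theta_{\rm tr}\le\theta_*$.

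Let elementary matrices $A_1,\dots,A_k$ be given. Fix a rational $\epsilon\in(0,c/100)$ and set

$$n=\lceil m^{1/(1-5\epsilon)}\rceil,\qquad H=\lceil hn^{1-2\epsilon}\rceil,\qquad \Delta=n\delta\asymp n^{2\epsilon},\qquad q=\lceil n^\epsilon\rceil.$$

By splitting into positive and negative parts, we may assume that the $A_i$ are nonnegative.

We may also assume, after increasing $k$, that they have at most $q$ nonzero entries in each row and column. For suppose that $A_i$ has at most one per row. Divide the nonzero entries of each column into batches of at most $q$. Then $A_i$ is the matrix whose columns are the normalized batches, times the matrix that holds the batch norms. Both are elementary. Repeating this on the second factor finishes after $O(1/\epsilon)$ rounds. The other case follows by transposition.

**Step 4: Laying out the product in a sample.** Draw a uniform sample $X$ of size $n$. With probability tending to one, every cell contains at most $2\Delta$ points and every quarter of a cell contains at least one.

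Put $\rho=\lceil5/\epsilon\rceil+1$ and $\ell=2\rho k$. We use *stations* $g=1,\dots,\ell$, arranged in a circle. Station $g$ belongs to axis $j(g)$, which is $1$ for even $g$ and $2$ for odd $g$. Its *ports* are cells on that axis that lie in $[1/4,3/4]$ and have indices

$$\pi=5bH+t,\qquad b\in\mathbb Z,\quad 0\le t<H,\quad t\equiv g\pmod\ell.$$

We keep the same number $n_0\asymp1/\delta$ of ports at every station. The sets of cells $\{\pi-H,\pi,\pi+H,\pi+2H,\pi+3H\}$ of different ports are disjoint.

A sample point is a *carrier* from port $\pi'$ of the preceding station into port $\pi$ of station $g$ if:

* on axis $j(g)$ it lies in the first quarter of cell $\pi$;
* on the other of axes 1 and 2 it lies in the second quarter of cell $\pi'+H$ when $g\ne1$, or in the last quarter of cell $\pi'+2H$ when $g=1$.

No point is a carrier into two stations. Ports $\pi'$ of station $\ell-1$ and $\pi$ of station $\ell$ *clash* if some sample point lies in one of the cells $\pi'\pm H$ on axis 2 and in cell $\pi+H$ on axis 1.

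**LEMMA 3.** *With probability tending to one, the following can be done in time $\tilde O(n^{3/2})$, using only the type of $X$ and independent randomness. The rows of $A_i$, identified cyclically with the columns of $A_{i-1}$, are assigned distinct ports of station $(2i-1)\rho$. Each nonzero entry of $A_i$ is assigned a path of $2\rho$ carriers from the port of its row to the port of its column. No two paths share an interior port, and no two used ports clash.*

*Proof.* We use two tail bounds.

First, suppose that adapted variables in $[0,\beta]$ have conditional means summing to at most $M$. Then their sum exceeds $t$ with probability at most

$$\exp\{(2M-t)/\beta\}.\tag{7}$$

This follows from $e^x\le1+2x$ on $[0,1]$. With $M$ the expected sum, it also holds for sampling without replacement (Hoeffding, 1963).

Second, let $Z_i$ be independent centred $n_0\times n_0$ matrices of norm at most 2, with $\|\sum EZ_iZ_i^{\mathsf T}\|$ and $\|\sum EZ_i^{\mathsf T}Z_i\|$ at most $v$. Then $\|\sum Z_i\|\ge t$ has probability at most $2n_0\exp\{-t^2/(2v+4t/3)\}$ (Tropp, 2012).

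*Mixing.* The matrix that counts carriers between two consecutive stations has mean $D_0\mathbf 1\mathbf 1^{\mathsf T}/n_0$, where $D_0=nn_0\delta^2/16\asymp\Delta$. With probability tending to one, its entries are at most $\log n$, its row and column sums are $D_0\{1+O(n^{-\epsilon/2})\}$, and it is within $D_0n^{-\epsilon/2}$ of its mean in norm.

Consider the walk that follows a uniformly chosen carrier at each step, either forwards or backwards. Its transition matrices have entries at most $\beta=C\Delta^{-1}\log n$ and column sums $1+o(1)$. They contract differences of probability vectors by $O(n^{-\epsilon/2})$ in Euclidean norm. Comparison with a uniform start shows that, from any start, each port has probability $\{1+o(1)\}/n_0$ after $\rho-1$ or $\rho$ steps.

*Loads.* Assign the end ports by uniform random injections. For a required path $e$ and an interior port $\pi$, let $\mu_e(\pi)$ be the sum of two probabilities: that the $\rho$-step forward walk from the start of $e$ visits $\pi$, and that the $\rho$-step backward walk from its end does so. Then $\mu_e(\pi)\le2\beta$ and $\sum_\pi\mu_e(\pi)=2\rho$.

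Each end port serves at most $q$ paths in each direction, and $m/n_0=O(\beta)$. The column sums and (7) therefore give, with probability tending to one,

$$\max_\pi\sum_e\mu_e(\pi)=O(q\beta\log n)=\tilde O(n^{-\epsilon}).\tag{8}$$

*Clashes.* The expected number of carriers joining two clashing ports is at most $2\Delta^2$. So there are at most $n^{5\epsilon}$ of them with probability tending to one, and we forbid the ports that they enter. As paths are chosen, we also forbid every port that clashes with a used one. These rules exclude $O(m\Delta)$ ports, all at stations $\ell-1$ and $\ell$. By mixing, their total $\mu_e$-mass is $O(m\Delta/n_0)=O(n^{-\epsilon})$.

*Choosing the paths.* Treat the paths in turn, and let $\mathcal U$ be the set of interior ports used so far. Suppose that $\mu_e(\mathcal U)\le n^{-\epsilon/2}$. A trial for $e$ draws $\lceil n_0^{1/2}\rceil$ forward walks and as many backward walks, each of $\rho$ steps. It joins the first pair with a common endpoint, if there is one.

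The number of such pairs has mean $1+o(1)$ and second moment at most $2+o(1)$. So a pair exists with probability at least $1/3$. A union bound over pairs shows that the trial produces a path through $\pi$ with probability $O(\mu_e(\pi))$. Hence it produces a path avoiding $\mathcal U$ and the forbidden ports with probability at least $1/4$. We accept the first such path in $\lceil\log^2n\rceil$ trials. Given the past, the accepted path visits $\pi$ with probability $O(\mu_e(\pi))$.

For any $e'$, each accepted path increases $\mu_{e'}(\mathcal U)$ by $O(\beta)$. By (8), the conditional means of these increases sum to $\tilde O(n^{-\epsilon})$. Apply (7) up to the first time that the supposed bound fails. It shows that, with probability tending to one, the bound never fails for any $e'$. There are at most $km$ paths, and each takes time $\tilde O(n^{1/2})$. ∎

Give the first carrier on each path the corresponding entry of $A_i$ as its weight, and give the other chosen carriers weight 1. Write $w_i$ for the weight of carrier $i$.

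For a chosen carrier $i$ from $\pi'$ into port $\pi$ of station $g$, put $(L_g)_{\pi'i}=1$ and $(E_g)_{i\pi}=w_i$. All other entries are zero. Let $T_g=L_gE_g$. The product of the $2\rho$ matrices $T_g$ that serve $A_i$ is $A_i$ itself, padded with zeros. Hence

$$\operatorname{tr}(T_1\cdots T_\ell)=\operatorname{tr}(A_1\cdots A_k).\tag{9}$$

**Step 5: Reflections.** We introduce switches $\sigma=(\sigma_0,\dots,\sigma_\ell)\in\{0,1\}^{\ell+1}$. For $g\ge1$, switch $g$ controls the cells $\pi$ that are ports of station $g$. Switch $0$ controls the cells $\pi+2H$ of station $\ell$, and $j(0)=1$.

Form $X^\sigma$ by reflecting, about the centre of its cell, every coordinate that lies in a cell controlled by a switch with $\sigma_g=1$. Each $X^\sigma$ is a uniform sample, and its type determines that of $X$.

Let $\kappa=P(1-n^{-c})\asymp n^{-cs}$. For $w\in[0,1]$ define $\eta(w)\in[0,n^{-c}]$ by $P(1-\eta(w))=\kappa w$. Construct $z$ by moving every coordinate of $X$ to the centre of its cell and then making two kinds of shift:

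* a chosen carrier $i$ into station $g$ moves right by $h\eta(w_i)$ on axis $j(g)$;
* a chosen carrier $i$ into station 1 also moves left by $h\eta(1/\nu_i)$ on axis 1, where the integer $\nu_i\ge1$ is specified below.

If the construction fails, make no shifts. The same $z$ is within $2hn^{-c}$ of every $X^\sigma$.

Let $K_j(\sigma)$ be the matrix with entries $\Gamma^j_{il}(X^\sigma)P((z_{jl}-z_{ji})/h)$. Reflection can change an indicator only when the two cells are exactly $H$ apart and one of them is controlled. The other cell is then uncontrolled and contains no shifted coordinate. If neither coordinate is shifted, the entry vanishes, because $P(\pm1)=0$. It follows that

$$K_j(\sigma)=K_j(0)+\kappa\sum_{g:\,j(g)=j}\sigma_g(J_g+J_g^{\mathsf T}).\tag{10}$$

The nonzero rows of $J_g$ belong to chosen carriers into station $g$, or into station 1 when $g=0$. The nonzero entries of such a row belong to points whose cells are at distance $H$ from that of the carrier on axis $j(g)$. The entries are bounded, and there are $O(\Delta)$ of them in each row and column.

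Let $1\le g<\ell$. Suppose that a chosen carrier $i$ enters a port of station $g$ and a chosen carrier $l$ leaves it. By the conditions on quarters, they are more than $h$ apart before reflection and less than $h$ apart afterwards. Thus $(J_g)_{il}=w_i$. The disjointness of the ports' cells now gives, for distinct $g,g'\in\{1,\dots,\ell\}$,

$$J_g^{\mathsf T}J_{g'}=0,\qquad J_gJ_{g'}=\begin{cases}E_gL_{g+1}J_{g+1},&g'=g+1,\\0,&\text{otherwise.}\end{cases}\tag{11}$$

A used port $\pi$ of station $\ell$ is interior to a path. So exactly one chosen carrier $i'$ enters it and exactly one, $i$, leaves it. Let $\nu_i$ count the points of cell $\pi+H$ that the reflections bring into the windows of both $i'$ and $i$. This includes all points in the middle half of the cell, so $\nu_i\ge1$. It is determined by the type of $X$. With this choice $J_\ell J_0^{\mathsf T}=E_\ell L_1$. Therefore, by (9) and (11),

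$$\operatorname{tr}(J_0^{\mathsf T}J_1\cdots J_\ell)=\operatorname{tr}(A_1\cdots A_k).\tag{12}$$

Lemma 2 applies to each of the boundedly many $X^\sigma$. So we can compute, with negligible error, the mixed difference

$$\Psi=\sum_\sigma(-1)^{\ell+1-\sum_g\sigma_g}\,\Phi(z,\Gamma(X^\sigma)).$$

**Step 6: Expansion of the smoothers.** Consider a matrix that is given explicitly as a linear combination of $\tilde O(1)$ products, each of $O(1)$ elementary matrices with dimensions at most $n^{1+3\epsilon}$. Call a product *narrow* if one of the dimensions in it is $O(n^{1/2})$. Say that the matrix has *size* $b$ if every product that is not narrow has coefficient $\tilde O(b)$. Sizes multiply. By (5), a matrix with $O(\Delta)$ bounded entries in each row and column has size $\Delta$.

We first show that, for any fixed polynomial $Q$,

$$(nh)^{-1}\bigl[\Gamma^j_{il}(X)\,Q((z_{jl}-z_{ji})/h)\bigr]_{i,l}\quad\text{has size }n^{-c}.\tag{13}$$

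Pairs whose cells are exactly $H$ apart contribute size $\Delta/(nh)\le n^{-c}$. For the remaining pairs, split the $2H-1$ cells in each row's window into maximal dyadic intervals of integers. Each row uses at most two intervals of length $2^t$, and each such interval is used by the rows of at most $2^t$ cells.

Expand $Q$ in powers of $(z_{jl}-x)/h$, where $x$ is the midpoint of the interval. The contribution of length $2^t$ becomes a sum of boundedly many products of two elementary matrices. Their coefficients are $O(2^t\Delta/(nh))$ and their inner dimension is $O(1/(2^t\delta))$. If $2^t\delta\ge n^{-1/2}$ they are narrow. Otherwise the coefficients are $O(n^{-1/2}h^{-1})=O(n^{-2c})$. This proves (13).

Next put $\chi=e_1^{\mathsf T}N^{-1}U(1)=e_1^{\mathsf T}N^{-1}U(-1)$. Let $\varphi_t$ be the orthonormal polynomials for the weight $K$. By the Christoffel–Darboux formula, $\chi$ is a nonzero multiple of $\varphi_{p+1}(1)\varphi_p(0)-\varphi_p(1)\varphi_{p+1}(0)$. Exactly one of $\varphi_p(0)$ and $\varphi_{p+1}(0)$ vanishes, and no $\varphi_t$ vanishes at 1. Hence $\chi\ne0$.

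Let $S_j^*(\sigma)$ be the centred smoother built from $z$ and $\Gamma(X^\sigma)$, and put $\lambda=\kappa/(nh)$. We claim that, up to a negligible error,

$$S_j^*(\sigma)=\chi\lambda\sum_{g:\,j(g)=j}\sigma_g(J_g+J_g^{\mathsf T})+1\{j=1\}\lambda^2\sigma_0\sigma_\ell Z+\sum_{|\mathcal I|\le2}\lambda^{|\mathcal I|}\Bigl(\prod_{g\in\mathcal I}\sigma_g\Bigr)R_{j\mathcal I}.\tag{14}$$

Here $\mathcal I$ runs over sets of switches, $R_{j\mathcal I}$ has size $\Delta^2n^{-c}$, and $Z$ has size $\Delta^2$. The nonzero rows of $Z$ belong to points in cells $\pi+H$ for used ports $\pi$ of station $\ell$.

To see this, note from (10) that switch $g$ changes $N_{ji}$ by $\lambda\sigma_g$ times a matrix of norm $O(\Delta)$. On a given axis a point is affected by at most one switch, except that points in the cells just mentioned may be affected by both $0$ and $\ell$. Since $\lambda\Delta\le n^{-c}$, we can expand $N_{ji}^{-1}$ in a truncated Neumann series. Substitute this series and (10) into (1). Four kinds of term arise.

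1. Terms containing $K_j(0)$ are diagonal matrices times matrices of the form (13). They enter the $R_{j\mathcal I}$.
2. Terms containing $J_g$ or $J_g^{\mathsf T}$, with no correction to $N_{ji}^{-1}$, have $N_{ji}=N+O(n^{-c})$ and $u_{il}=\pm1+O(n^{-c})$. They give the first sum in (14), and remainders of size $\Delta n^{-c}$.
3. Other terms in which a switch is repeated have a spare factor $\lambda\Delta$, since $\sigma_g^2=\sigma_g$. They enter the $R_{j\mathcal I}$.
4. The remaining terms contain switches $0$ and $\ell$ once each. They define $Z$.

Centring adds only narrow products. This proves (14).

**Step 7: Identification of the mixed difference.** As in the proof of Lemma 2, the $S_j^*(\sigma)$ are within $O(n^{-c})$ of the true smoothers for $X^\sigma$. So (3) may again be truncated. Substituting (14) expresses $\Phi(z,\Gamma(X^\sigma))$ as a sum of traces of boundedly many *words* in the letters $J_g$, $Z$, $R_{j\mathcal I}$ and their transposes. The difference $\Psi$ retains exactly the words in which every switch occurs.

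Call a product $J_gJ_{g+1}\cdots J_{g'}$, with $1\le g\le g'\le\ell$, a *run*. By (11), a nonzero string of letters $J_g$ or $J_g^{\mathsf T}$ with distinct indices $g\ge1$ has the form

$$(\text{run})(\text{run})^{\mathsf T},\tag{15}$$

where either run may be absent.

A run with $g<g'$ equals $E_gT_{g+1}\cdots T_{g'-1}L_{g'}J_{g'}$. The product of the $T$'s consists of whole matrices $A_i$, which are elementary, and at most two incomplete pieces. These pieces, like $E_g$ and $L_{g'}$, have row and column sums at most $q$. Every run therefore has size $q^4\Delta\asymp\Delta^3$, *whatever its length*.

Call a letter *faulty* if it is some $R_{j\mathcal I}$ or its transpose, or if it repeats a switch that occurred earlier in the word. Factor out $\lambda^{\ell+1}$ from a retained word. Since $\lambda\le n^{-c}$, each faulty letter then contributes size $\Delta^2n^{-c}$. At most one other letter involves switch 0, and it has size at most $\Delta^2$. If there are $f\ge1$ faulty letters, the remaining letters form at most $f+2$ strings (15). The word thus has size

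$$(\Delta^2n^{-c})^f\,\Delta^2\,\Delta^{6(f+2)}\le(\Delta^{22}n^{-c})^f=O(n^{44\epsilon-c}).$$

Now consider retained words with no faulty letter. In these each switch occurs exactly once.

Suppose that such a word contains $Z$ or $Z^{\mathsf T}$. After a cyclic rotation, the other letters form a string (15) on the indices $1,\dots,\ell-1$. For the trace to be nonzero, one outer index of this string must be a nonzero row of $Z$, and hence not a carrier. If both runs were present, both outer indices would be carriers. So there is a single run, and the index in question is a nonzero column of $J_{\ell-1}$. That point makes two used ports clash, contrary to Lemma 3. Such words have trace zero.

Otherwise the word contains $J_0$ or $J_0^{\mathsf T}$. The nonzero columns of $J_0$ do not belong to carriers, so again there is a single run. A word with nonzero trace is therefore a rotation of $J_0^{\mathsf T}J_1\cdots J_\ell$ or of its transpose. The axes of these letters are $1,2,1,\dots,2,1$.

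For $\mathrm{df}$, consecutive axes in (3) must differ. This excludes all nontrivial rotations and leaves two words, both with positive sign. For $V$, a word must begin and end on axis 1, which again excludes nontrivial rotations. Each of the two words can be divided between $W_1$ and $W_1^{\mathsf T}$ in $\ell$ ways, always with sign $(-1)^{\ell-1}=-1$.

By (12) we conclude that, up to a negligible error,

$$(\chi\lambda)^{-\ell-1}\Psi=C_\Phi\operatorname{tr}(A_1\cdots A_k)+\operatorname{tr}R,\qquad C_{\rm df}=2,\quad C_V=-2\ell,\tag{16}$$

where $R$ is an explicit matrix of size $n^{44\epsilon-c}$. Division by $\lambda^{\ell+1}$ preserves negligibility, because $1/\lambda$ is polynomially bounded and $\ell$ is fixed.

**Step 8: Removal of the remainder.** The trace of a narrow product in $R$ can be computed directly. Rotate the product to its short dimension and apply it to $O(n^{1/2})$ unit vectors, in time $\tilde O(n^{3/2+3\epsilon})$.

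The other $\tilde O(1)$ products have dimensions at most $m'=\lceil n^{1+3\epsilon}\rceil$. Since $a$ is attainable, their traces can be found to within $(m')^{-a}$. Taking medians of $O(\log n)$ repetitions makes all of them correct with probability tending to one.

Because $a\ge-1$ and $1\le m'/m=O(n^{8\epsilon})$, the resulting error in $\operatorname{tr}R$ is

$$\tilde O(n^{52\epsilon-c})\,m^{-a}=o(m^{-a-c/4}).$$

Equation (16) now gives $\operatorname{tr}(A_1\cdots A_k)$ to this accuracy. The total time is $O(m^{\theta_*+C\epsilon})$, where $C$ is an absolute constant. As $\epsilon$ is arbitrarily small, (6) follows, and Theorem 1 is proved. ∎

### Proof of the Corollary

We use colour coding (Alon, Yuster, and Zwick, 1995). Colour the vertices of a directed graph independently and uniformly by the residues modulo $k$, and let $A_i$ be the adjacency matrix from colour $i$ to colour $i+1$. The integer $\operatorname{tr}(A_1\cdots A_k)$ is zero if there is no $k$-cycle. Otherwise it is positive with probability at least $k^{-k}$.

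The hypothesis therefore implies $\theta_{\rm tr}=2$, and Theorem 1 gives $\theta(V)=\theta(\mathrm{df})=2$. Finally, on the event of Lemma 1 the standard errors are bounded, so knowing them to within $n^{-a}$ gives $V$ to within $O(n^{1-a})$. ∎

### Proof of Theorem 2

Divide each axis into $r$ equal bins, and put $\xi=(rh)^{-s-1}$. Obtain $\tilde S_j$ from $S_j$ by keeping entry $(i,l)$ only when the bins of $X_{ji}$ and $X_{jl}$ lie entirely within distance $h$ of each other. Define $\tilde W_j$ from these matrices by (2).

The deleted entries are $O\{(rh)^{-s}/(nh)\}$. In each row or column they correspond to two intervals of length $O(1/r)$. By (A.5), the absolute row and column sums of $S_j$ are $O(1)$, and those of $S_j-\tilde S_j$ are $O(\xi)$. In particular, $(I+\mathcal S)^{-1}$ changes by $O(\xi)$ in norm.

Call a matrix expression *flat* if its entries are $O(1/n)$ and change by $O(\xi/n)$ when each $S_j$ is replaced by $\tilde S_j$. For $j\ne j'$, the rectangle counts in (A.5) show that $S_jS_{j'}$ is flat. The matrix $\mathbf 1\mathbf 1^{\mathsf T}/n$ is flat, and flatness is preserved under multiplication by smoothers, flat matrices and their transposes. Hence $S_j^*-S_j$, $\mathcal S\mathcal B$ and $\mathcal S^2$ are flat. In the identity

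$$(I+\mathcal S)^{-1}\mathcal B=\mathcal B-\mathcal S\mathcal B+\mathcal S^2\mathcal B-\mathcal S^2(I+\mathcal S)^{-1}\mathcal S\mathcal B,$$

the last term is flat by the Cauchy–Schwarz inequality. Thus $W_j-S_j$ is flat, and so is $W_jW_j^{\mathsf T}-S_jS_j^{\mathsf T}$.

Each row of $S_j$ sums to one and has $O(nh)$ nonzero entries, so $v_{ji}^0\ge1/(Cnh)$. Both error bounds follow on setting

$$\tilde v_{ji}=v_{ji}^0+(\tilde W_j\tilde W_j^{\mathsf T}-\tilde S_j\tilde S_j^{\mathsf T})_{ii}.$$

It remains to count operations. Cumulative sums give all the $N_{ji}$ and $v_{ji}^0$ in time $\tilde O(n)$. Since $P$ is a polynomial, $\tilde S_j$ and its centred version have the form $FMG^{\mathsf T}$. Here $M$ has dimensions $O(r)$, while $F$ and $G$ have boundedly many nonzero entries in each row. The identity

$$(I+FMG^{\mathsf T})^{-1}F=F(I+MG^{\mathsf T}F)^{-1},$$

applied to the stacked system, shows that $\tilde W_j$ and $\tilde W_j\tilde W_j^{\mathsf T}$ have the same form.

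Their middle factors require cross-products, computed in time $\tilde O(n+r^2)$, together with boundedly many products and one inverse of matrices of order $O(r)$. That inverse equals $I-MG^{\mathsf T}(I+FMG^{\mathsf T})^{-1}F$, so it is polynomially bounded. Newton's iteration finds it with $O(\log n)$ multiplications, each taking time $\tilde O(r^{2.81})$ by the method of Strassen (1969). Each diagonal entry then needs boundedly many operations.

For the final assertion, note that $1/5+2(1/2.81-1/5)>0.51$. ∎
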